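# Value-monotone submodular cost is weight-defined up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partition into cliques; Cost coloring; Submodular functions; Cancelable valuations; Perfect graphs

**Abstract.** Value-monotone submodular functions were introduced as a common generalization of several cost functions for clique partitioning, most notably the non-decreasing concave functions of a total node weight. We ask how much more general they are. We show that every value-monotone submodular function on $n$ nodes is within a factor 33 of such a weight-defined function, which can be found with $3n$ oracle calls. This holds for all subadditive functions with the value-monotone enlargement property. In contrast, a value-polymatroidal function can be a factor $\Omega(n^{1/3})$ away from every value-monotone one. For this larger class we nevertheless give a 6.77-approximation for partitioning a perfect graph into cliques of bounded cardinality. For non-decreasing concave functions of given weights, the same algorithm lowers the known ratio from 7 to 4.12.

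## 1. Introduction

An instance of the problem PCliq$(G,f,B)$ consists of a graph $G=(V,E)$ on $n$ nodes, a cost function $f\colon 2^V\to\mathbb R_+$ accessible through an oracle, and a bound $B$. The nodes must be partitioned into cliques of at most $B$ nodes each, so that the sum of their costs is minimum. We write $B=\infty$ if the cardinality is unrestricted.

The problem has been studied for three nested classes of cost functions, all defined in Section 2. The smallest consists of the *weight-defined concave* functions $f(S)=h(\sum_{v\in S}w(v))$. For these, Fukunaga, Halldórsson, and Nagamochi [1] give a 6-approximation on perfect graphs when $B=\infty$. The largest consists of the *value-polymatroidal* functions of Gijswijt, Jost, and Queyranne [2], who solve the case $B=\infty$ on interval graphs.

In between lie the *value-monotone submodular* functions of Correa and Megow [3], defined by an exchange property (E1) and an enlargement property (E2). For them, a greedy algorithm is optimal on complete graphs, and the cardinality bound adds at most 1 to the approximation ratio. On perfect graphs this gives ratio 7 for weight-defined concave functions and, with a result of Epstein and Levin [4], ratio $e+1$ for the max-function. We know of no constant ratio on perfect graphs for either of the two larger classes.

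Every value-monotone example in [3] is weight-defined concave, or a limit of such functions. The axioms, however, do not mention weights. This suggests a question: *do the axioms force weights to exist?*

Property (E2) is also known in other fields. In fair division it defines the *cancelable* valuations of Berger et al. [5], whose subadditive subclass is studied by Amanatidis et al. [6]. It is also one direction of de Finetti's axiom for comparative probability. There, representing weights exist if events can be divided arbitrarily finely [7], but they can fail to exist on five elements [8]. For arbitrary polymatroid rank functions, Goemans et al. [9] compute a weight-defined concave approximation within a factor $O(\sqrt n\log n)$. They also show that, with polynomially many oracle calls, any approximation loses a factor $\Omega(\sqrt n/\log n)$. To our knowledge, no better upper bound was known under value-monotonicity.

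**Our results.** We answer the question positively, up to a constant factor. For every non-negative subadditive $f$ with $f(\emptyset)=0$ and (E2), we compute weights $w$ and a non-decreasing concave $h$ with
$$f(S)\le h(w(S))\le 33\,f(S)\qquad\text{for all }S\subseteq V.$$
This takes at most $3n$ oracle calls. Approximation algorithms for weight-defined concave cost therefore carry over to all value-monotone submodular functions at a constant loss. An exact representation is impossible in general.

The gap between the two larger classes is of a different order. We exhibit functions that satisfy (E1), and so are value-polymatroidal, but are a factor $\Omega(n^{1/3})$ away from every function with (E2). We also show that value-polymatroidal cost makes the problem $\mathcal{NP}$-hard on complete graphs with $B=3$. Hardness on complete graphs was known for general polymatroid rank functions [3].

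Value-polymatroidal cost thus needs another approach. We replace the single weight function by a monotone sequence of weight functions and round a linear program. On perfect graphs this gives the following deterministic approximation ratios.

| Cost function | $B=\infty$ | Arbitrary $B$ |
|---|---|---|
| Value-polymatroidal, given by an oracle | 5.77 | 6.77 |
| Weight-defined concave, $w$ and $h$ given | 3.25 (previously 6 [1]) | 4.12 (previously 7 [3]) |

Our partition depends on $f$, whereas the one in [1] serves all concave functions of the same weights simultaneously. For the max-function, the ratios $e$ and $e+1$ remain better than ours.

**Outline.** Section 2 contains the definitions and a basic property. Section 3 constructs the weights, and Section 4 gives the negative results for value-polymatroidal functions. Section 5 treats perfect graphs. The Appendix shows that the factor 33 cannot be replaced by 1.

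## 2. Classes of cost functions

### 2.1. Definitions

All set functions in this paper are non-negative and vanish on $\emptyset$. We identify a node with its singleton and write $f(u\mid X)=f(X+u)-f(X)$. For a function $w$ on the nodes, $w(S)=\sum_{v\in S}w(v)$. In statements about running time, all numbers are rational and their bit length counts toward the input size.

Consider the following properties. Each is required for all $X,Y\subseteq V$ with $f(X)\ge f(Y)$ and all $u\notin X\cup Y$.

- **(P)** $f(u\mid X)\le f(u\mid Y)$.
- **(E1)** (P) holds, and $f(X+u)+f(Y+v)\le f(X+v)+f(Y+u)$ for all $v\notin X\cup Y$ with $f(v)\le f(u)$.
- **(E2)** $f(X+u)\ge f(Y+u)$.

A non-decreasing function with (P) is *value-polymatroidal*; such a function is submodular. A function with (E2) is *cancelable*. It is non-decreasing, as one sees by adding nodes to both sides of $f(v)\ge f(\emptyset)$. A function with (E1) and (E2) is *value-monotone submodular*.

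We call $f$ *weight-defined concave* if $f(S)=h(w(S))$ for some $w\colon V\to\mathbb R_+$ and some non-decreasing concave $h\colon\mathbb R_+\to\mathbb R_+$ with $h(0)=0$. These functions satisfy (E1) [3]. Finally, $f$ is *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y$. All submodular functions considered here are subadditive.

### 2.2. A basic property

We write $X\preceq Y$, and say that $Y$ *dominates* $X$, if $f(X)\le f(Y)$. We write $X\prec Y$ if $f(X)<f(Y)$. The next proposition is standard for comparative probability orders. We repeat the proof of [10, Lemma 2.2] to show that it needs only (E2).

**Proposition 1.** *Let $f$ be cancelable. If $Y_1,\dots,Y_p$ are pairwise disjoint and $X_k\preceq Y_k$ for all $k$, then $X_1\cup\dots\cup X_p\preceq Y_1\cup\dots\cup Y_p$.*

**Proof.** By induction it suffices to treat $p=2$, and by monotonicity we may assume $X_1\cap X_2=\emptyset$. By (E2), a relation $\preceq$ is preserved when we add a set that is disjoint from both sides. Hence
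$$X_1\cup(X_2\setminus Y_1)\ \preceq\ Y_1\cup X_2\ \preceq\ (Y_1\setminus X_2)\cup Y_2 .$$
The set $X_2\cap Y_1$ is disjoint from the first and the last set. Adding it to both gives the claim. □

## 3. Subadditive cancelable functions

Throughout this section, $f$ is subadditive and cancelable. A node with $f(v)=0$ does not affect the value of any set. We give such nodes weight zero and remove them.

### 3.1. Computing the weights

We measure a node by comparing it with unions of disjoint blocks of roughly equal value. A single system of blocks cannot cover all scales, so we build a sequence of them. Each change of scale distorts the weights by a constant factor. These errors do not accumulate, because only two consecutive scales matter for any given set.

> **Algorithm 1: Computing node weights**
>
> Set $U_0=\emptyset$. For $i=1,2,\dots$, while $U_{i-1}\ne V$, perform round $i$:
>
> 1. If some node $v\notin U_{i-1}$ satisfies $v\preceq U_{i-1}$, set $U_i=\{v: v\preceq U_{i-1}\}$ and $Q_i=U_{i-1}$ (a *regular* round). Otherwise, take a node $z\notin U_{i-1}$ of least value and set $U_i=U_{i-1}+z$ and $Q_i=\{z\}$ (a *jump*).
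> 2. Let $Q_i$ be the first *block*. Scan $U_i\setminus Q_i$ in any order, and close a new block whenever the collected nodes dominate $Q_i$. The nodes left at the end form the *remainder*. Let $N_i$ be the number of blocks.
> 3. Sort the blocks by non-decreasing value, with $Q_i$ first. For $1\le j\le N_i$, let $R_{i,j}$ be the union of the first $j$ blocks. Set $R_{i,N_i+1}=U_i$.
> 4. Set $q_i=1$ if $i=1$, and $q_i=2N_{i-1}q_{i-1}\,f(Q_i)/f(U_{i-1})$ otherwise.
> 5. Let $M_i=\{v: U_{i-1}\prec v\preceq U_i\}$. For $v\in M_i$, let $c(v)$ be the largest $j\le N_i$ with $R_{i,j}\preceq v$, and set $w(v)=c(v)\,q_i$.

We collect some immediate consequences. The first round is a jump. In any jump we have $U_{i-1}\prec Q_i$, so $N_i=1$ and the remainder is $U_{i-1}$.

The sets $M_i$ partition $V$. Their union $M_{<i}=M_1\cup\dots\cup M_{i-1}=\{v:v\preceq U_{i-1}\}$ equals $U_i$ in a regular round and $U_{i-1}$ in a jump. Therefore
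$$M_{<i}\setminus U_{i-1}\ \text{ is empty in a jump, and contained in } M_{i-1}\text{ in a regular round.}\tag{1}$$
In both kinds of round, every $v\in M_i$ dominates $Q_i=R_{i,1}$. So $c(v)$ is defined, and
$$R_{i,c(v)}\preceq v\preceq R_{i,c(v)+1}.\tag{2}$$

Call a set *$i$-small* if it is dominated by $Q_i$. The remainder of round $i$ has value less than $f(Q_i)$. Each block other than $Q_i$ consists of a set of value less than $f(Q_i)$ and one $i$-small node. Hence, for $1\le j\le N_i$,
$$R_{i,j+1}\text{ is a union of }2j+1\text{ $i$-small sets, and }U_i\text{ is a union of }2N_i\text{ $i$-small sets.}\tag{3}$$
Conversely, by Proposition 1, $R_{i,j}$ dominates every union of $j$ $i$-small sets. With (2) and with subadditivity, respectively, we get
$$\text{a node }v\in M_i\text{ dominates every union of }c(v)\text{ $i$-small sets},\tag{4}$$
$$\text{a union of }p\text{ $i$-small sets has value at most }\lceil p/j\rceil\, f(R_{i,j}).\tag{5}$$

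Finally, for $i\ge2$ we have $q_i\ge 2N_{i-1}q_{i-1}$, with equality in a regular round. If round $i+1$ exists, then (3) gives
$$\frac{f(Q_{i+1})}{q_{i+1}}=\frac{f(U_i)}{2N_iq_i}\le\frac{f(Q_i)}{q_i}.\tag{6}$$

### 3.2. Analysis

We first bound the weight of a set in terms of its value.

**Lemma 2.** *(a) If $X\subseteq M_i$ and $w(X)\ge 2N_iq_i$, then $U_i\preceq X$. (b) We have $w(U_i)\le 2N_iq_i$.*

**Proof.** (a) Here $c(X)\ge 2N_i$. Distribute the $2N_i$ sets from (3) among the nodes of $X$, giving at most $c(v)$ sets to node $v$. The claim follows from (4) and Proposition 1.

(b) We use induction on $i$, so we may assume $w(U_{i-1})\le q_i$. In a jump, the new node lies in $M_i$ and has weight $q_i$, which proves the claim.

In a regular round, $U_i\setminus U_{i-1}\subseteq M_{i-1}$ by (1). Each node of this set has weight at most $N_{i-1}q_{i-1}=q_i/2$. By (a), each of its subsets of value less than $f(Q_i)=f(U_{i-1})$ has weight less than $q_i$. So the first block and the remainder weigh at most $q_i$ each, and the other $N_i-1$ blocks weigh at most $2q_i$ each. □

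**Lemma 3.** *For every non-empty $T\subseteq V$ there are $i$ and $j\le N_i$ with $R_{i,j}\preceq T$ and $w(T)\le 5jq_i$.*

**Proof.** Take the lexicographically largest pair $(i,j)$ with $j\le N_i$ and $R_{i,j}\preceq T$. It exists because $R_{1,1}$ is a node of least value. If $j=N_i$ and $T\subseteq U_i$, we are done by Lemma 2(b). Otherwise we claim that
$$T\prec R_{i,j+1}.\tag{7}$$
For $j<N_i$ this follows from the choice of the pair. Now let $j=N_i$ and $T\not\subseteq U_i$, and suppose that $U_i\preceq T$. Then round $i+1$ exists, and $Q_{i+1}\preceq T$ whether it is regular or a jump. This contradicts the choice of the pair and proves (7).

By (7) we have $T\subseteq M_{<i}\cup M_i$. Split $T$ into $T_0=T\cap U_{i-1}$, $T_2=T\cap M_i$, and the rest $T_1$. Lemma 2(b) gives $w(T_0)\le q_i$.

If $T_1\neq\emptyset$, then by (1) round $i$ is regular and $T_1\subseteq M_{i-1}$, so the nodes of $T_1$ weigh at most $q_i/2$ each. Thus $T_1$ splits into $p\ge0$ groups with weights in $[q_i,\frac32q_i)$ and a leftover of weight less than $q_i$. By Lemma 2(a), each group dominates $U_{i-1}=Q_i$.

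Suppose that $p+c(T_2)\ge 2j+1$. Distribute the $i$-small sets that form $R_{i,j+1}$ in (3), giving at most one to each group and at most $c(v)$ to each $v\in T_2$. Then (4) and Proposition 1 yield $R_{i,j+1}\preceq T$, contradicting (7). Hence $p+c(T_2)\le 2j$, and
$$w(T)\le 2q_i+\tfrac32\,p\,q_i+c(T_2)\,q_i\le(3j+2)q_i\le 5jq_i.\qquad\square$$

For the opposite direction we need a packing lemma.

**Lemma 4.** *Let $j\le N_i$, and let $X\subseteq M_i$ satisfy $c(v)<j/3$ for all $v\in X$. Then $X$ is a union of at most $1+3c(X)/j$ sets that are dominated by $R_{i,j}$.*

**Proof.** Scan $X$ and close a group as soon as its $c$-sum reaches $j/3$. Including a last incomplete group, this gives at most $1+3c(X)/j$ groups. In a group $Y$, the nodes before the last one have $c$-sum less than $j/3$. Since $c(v)+1\le 2c(v)$,
$$\sum_{v\in Y}(c(v)+1)<\frac{2j}{3}+\frac j3+1=j+1.$$
We can therefore reserve $c(v)+1$ of the first $j$ blocks for each $v\in Y$, using no block twice. The blocks are sorted, so by Proposition 1 the union of any $c(v)+1$ of them dominates $R_{i,c(v)+1}$. By (2) it then dominates $v$. A second application of Proposition 1 gives $Y\preceq R_{i,j}$. □

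**Lemma 5.** *For all $i$, all $j\le N_i$, and all $S\subseteq V$,*
$$f(S)\le\Big(3+\frac{6\,w(S)}{jq_i}\Big)f(R_{i,j}).$$

**Proof.** Put $\rho=f(R_{i,j})$ and $\sigma=\rho/(jq_i)$. We bound three parts of $S$.

*Nodes in $M_{<i}$.* The set $S\cap U_{i-1}$ is $i$-small. Let $S_1$ be the rest of $S\cap M_{<i}$. If $S_1\ne\emptyset$, then round $i$ is regular and $S_1\subseteq M_{i-1}$. In that case, take each node of $S_1$ with $c(v)\ge N_{i-1}/3$ as an $i$-small set on its own. To the other nodes apply Lemma 4 with the pair $(i-1,N_{i-1})$, noting that $R_{i-1,N_{i-1}}\preceq Q_i$. This covers $S_1$ by at most $1+3c(S_1)/N_{i-1}=1+6w(S_1)/q_i$ $i$-small sets.

In every case, $S\cap M_{<i}$ is a union of $p\le 2+6w(S_1)/q_i$ $i$-small sets. By (5),
$$f(S\cap M_{<i})\le\frac{p+j-1}{j}\,\rho\le 2\rho+6\sigma\, w(S\cap M_{<i}).$$

*Nodes in $M_i$.* By Lemma 4, the set $X$ of nodes in $S\cap M_i$ with $c(v)<j/3$ has value at most $\rho+3\sigma w(X)$. For any other node $v\in S\cap M_i$, statements (2), (3), and (5) give
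$$f(v)\le\frac{2c(v)+j}{j}\,\rho\le\frac{5c(v)}{j}\,\rho=5\sigma w(v).$$
Hence $f(S\cap M_i)\le\rho+5\sigma\, w(S\cap M_i)$.

*Nodes in $M_k$ with $k>i$.* By (3) and (5) we have $f(U_i)\le\lceil 2N_i/j\rceil\rho\le 3N_i\rho/j$. For $v\in M_k$, statements (2), (3), and (6) now give
$$f(v)\le(2c(v)+1)f(Q_k)\le 3w(v)\frac{f(Q_k)}{q_k}\le 3w(v)\frac{f(U_i)}{2N_iq_i}\le\tfrac92\,\sigma w(v).$$

Adding the three bounds yields $f(S)\le3\rho+6\sigma w(S)$. □

**Theorem 6.** *Let $f$ be subadditive and cancelable; in particular, $f$ may be any value-monotone submodular function. With at most $3n$ oracle calls and in polynomial time, one can compute weights $w\ge 0$ and a non-decreasing concave function $h$ with $h(0)=0$ and $O(n)$ linear pieces such that*
$$f(S)\le h(w(S))\le 33\,f(S)\qquad\text{for all }S\subseteq V.$$

**Proof.** The case $f\equiv0$ is trivial. Otherwise run Algorithm 1, let $\lambda=\max_v f(v)/w(v)$, and define
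$$h(x)=\min\Big\{\lambda x,\ \min_{i,\ j\le N_i}\Big(3+\frac{6x}{jq_i}\Big)f(R_{i,j})\Big\}.$$
This function is non-decreasing and concave, and $h(0)=0$. Subadditivity and Lemma 5 give $f(S)\le h(w(S))$. For $S\neq\emptyset$, the pair from Lemma 3 gives $h(w(S))\le(3+30)f(R_{i,j})\le 33f(S)$.

Let $d_i=|U_i\setminus U_{i-1}|\ge1$, so that $\sum_i d_i\le n$. Since $N_i\le d_i+1$, there are $O(n)$ pieces. The singletons take $n$ oracle calls. A regular round takes $d_i$ calls for the scan and at most $d_i$ calls for the new sets $R_{i,j}$. A jump needs no scan and takes one call. The total is at most $3n$. □

Replacing $f$ by $h(w(\cdot))$ raises the cost of every partition by a factor between 1 and 33. This has the following consequence.

**Corollary 7.** *Suppose that, on some graph class, PCliq$(G,f,B)$ has an $\alpha$-approximation for weight-defined concave functions with given $w$ and $h$. Then it has a $33\alpha$-approximation on that class for all subadditive cancelable functions given by an oracle.*

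## 4. Value-polymatroidal functions

Theorem 6 does not use (E1). We now show that (E1) without (E2) gives no comparable result. The example is a budget-additive function plus a small modular term.

**Theorem 8.** *For every integer $k\ge2$ there is a value-polymatroidal function $f$ on $n=2k^3$ nodes that satisfies (E1) and has the following property. If $g$ is cancelable and $f\le g\le Cf$, then $C>k-1$.*

**Proof.** Let $V$ be the disjoint union of two sets $P$ and $P'$ of $k^3$ nodes each. Define
$$f_0(S)=\min\{k,\ k|S\cap P|+|S\cap P'|\},\qquad f(S)=f_0(S)+\frac{|S\cap P'|}{k}.$$
Clearly $f$ is non-decreasing. If $f_0(X)<f_0(Y)$, then $|X\cap P'|<k$, and so $f(X)<f_0(X)+1\le f(Y)$. Thus $f(X)\ge f(Y)$ implies $f_0(X)\ge f_0(Y)$, in particular for singletons. The function $f_0$ is weight-defined concave and satisfies (E1). The modular term contributes equally to both sides of the inequalities in (E1). Hence $f$ satisfies (E1).

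If $g(u)\le g(v)$ for some $u\in P$ and $v\in P'$, then
$$k=f(u)\le g(u)\le g(v)\le C(1+1/k),$$
so $C\ge k^2/(k+1)>k-1$. Otherwise Proposition 1, applied to $g$, gives $g(P')\le g(P)$. Then $k+k^2=f(P')\le Cf(P)=Ck$, so $C\ge k+1$. □

The algorithm in [3] handles the cardinality bound by solving the problem optimally on complete graphs. For value-polymatroidal cost this step is intractable.

**Theorem 9.** *For value-polymatroidal $f$, the problem PCliq$(G,f,3)$ is $\mathcal{NP}$-hard on complete graphs.*

**Proof.** We reduce from 3-Partition [11], which asks whether $3m$ positive numbers can be split into triples of equal sum. Let these numbers be $s(v)$, $v\in V$, scaled so that $s(V)=1$. The middle row of the following table defines $f$, and the last row lists the resulting marginal values for $u\notin X$.

| Size of $X$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| $f(X)$ | $0$ | $20+s(X)$ | $35-s(X)$ | $45+s(X)^2$ | $50$ |
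| $f(u\mid X)$ | $20+s(u)$ | $15-2s(X)-s(u)$ | $10+s(X)+s(X+u)^2$ | $5-s(X)^2$ | $0$ |

From one column to the next, the values increase strictly and the marginal values decrease. Within a column, and for fixed $u$, the marginal value is a non-increasing function of $f(X)$. So $f$ is non-decreasing and satisfies (P).

The quantity $f(K)-15|K|$ is at least 4 if $|K|\in\{1,2\}$, and equals $s(K)^2$ if $|K|=3$. By the Cauchy–Schwarz inequality, every feasible partition therefore costs at least $45m+1/m$. Equality holds exactly for partitions into triples of sum $1/m$. □

## 5. Perfect graphs

By Theorem 8, a single weight function cannot describe value-polymatroidal cost within a constant factor. In Section 5.1 we show that a monotone sequence of weight functions can. In Section 5.2 we use such a sequence to partition perfect graphs.

### 5.1. Tariffs

A *tariff* for $f$ consists of levels $\ell=1,\dots,L$ with fixed costs $a_1\ge\dots\ge a_L\ge0$ and node prices $0\le b_1(v)\le\dots\le b_L(v)$, such that
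$$f(S)\le a_\ell+b_\ell(S)\qquad\text{for all }S\subseteq V\text{ and all }\ell.$$

**Lemma 10.** *Let $f$ be value-polymatroidal and let $\varepsilon>0$ be fixed. In polynomial time one can compute a tariff in which every set $S$ has a level $\ell$ with $a_\ell\le(1+\varepsilon)f(S)$ and $b_\ell(S)\le f(S)$.*

**Proof.** Let $k=\lceil1/\varepsilon\rceil$. For each set $X$ with $|X|\le k$ and each $v\notin X$, form a chain of sets as follows. Start with $X$, and add one by one the nodes $u\notin X+v$ with $f(u\mid X)\le f(X)/k$. Let $\mathcal A$ be the family of the $O(n^{k+2})$ sets in these chains. It contains $\emptyset$. We claim that
$$\text{for all }T\text{ and }v\notin T,\text{ some }A\in\mathcal A\text{ has }v\notin A\text{ and }f(T)\le f(A)\le(1+\varepsilon)f(T).\tag{8}$$
If $|T|\le k$, take $A=T$. Otherwise build $X\subseteq T$ by picking, $k$ times, a node of $T$ with largest marginal value. By submodularity, every $u\in T\setminus X$ has $f(u\mid X)\le f(X)/k$. So the chain of $(X,v)$ starts in a subset of $T$ and ends in a superset. Each step raises the value by at most $\varepsilon f(T)$. The first set of value at least $f(T)$ proves (8).

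Let $a_1>\dots>a_L=0$ be the values of $f$ on $\mathcal A$, and set
$$b_\ell(v)=\min\{f(v\mid A): A\in\mathcal A,\ v\notin A,\ f(A)\le a_\ell\}.$$
These prices are non-decreasing in $\ell$. Take $A\in\mathcal A$ with $f(A)=a_\ell$. By (P), we have $b_\ell(v)=f(v\mid A)$ for all $v\notin A$. Monotonicity and submodularity give
$$f(S)\le f(A)+\sum_{v\in S\setminus A}f(v\mid A)\le a_\ell+b_\ell(S),$$
so we have a tariff.

Given $S$, let $a_\ell$ be the largest fixed cost that is at most $(1+\varepsilon)f(S)$. For $v\in S$, apply (8) to $T=S-v$. The resulting set $A$ satisfies $f(S-v)\le f(A)\le a_\ell$. By (P), $b_\ell(v)\le f(v\mid A)\le f(v\mid S-v)$. Finally, $\sum_{v\in S}f(v\mid S-v)\le f(S)$ by submodularity. □

For weight-defined functions, the usual piecewise linear approximation (see, e.g., [12]) gives a better tariff.

**Lemma 11.** *Let $f$ be weight-defined concave, with $w$ given and $h$ accessible through an oracle, and let $\varepsilon>0$ be fixed. In polynomial time one can compute a tariff in which every set $S$ has a level $\ell$ with $a_\ell+b_\ell(S)\le(1+\varepsilon)f(S)$.*

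**Proof.** We may assume that some weight is positive. Let $x_0$ be the least positive weight, and let $x_t=(1+\varepsilon)^tx_0$, up to the first point that is at least $w(V)$. Let $\tilde h$ interpolate $h$ linearly between $0,x_0,x_1,\dots$. By concavity and monotonicity, $\tilde h\le h\le(1+\varepsilon)\tilde h$ at all points $w(S)$.

The function $\tilde h$ is the minimum of its linear pieces $a+\sigma x$, where $a,\sigma\ge0$. From right to left, $a$ is non-increasing and $\sigma$ is non-decreasing. Each piece yields a level with fixed cost $(1+\varepsilon)a$ and prices $(1+\varepsilon)\sigma w(v)$. For a set $S$, take the piece that is active at $w(S)$. □

### 5.2. An approximation algorithm

We use the following facts [13]. Every induced subgraph of a perfect graph can be partitioned into as many cliques as its stability number. Such a partition, and a stable set of maximum weight, can be found in polynomial time.

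Fix $\gamma\in(0,1)$ and put
$$\alpha=\frac{e\ln(1/\gamma)}{1-\gamma}+\delta,\qquad\beta=\frac1{1-\gamma},$$
where $\delta=0$ if $B=\infty$ and $\delta=1$ otherwise. Given a tariff, consider the linear program

$$
\begin{aligned}
\min\quad&\alpha\sum_\ell a_\ell y_\ell+\beta\sum_{v,\ell}b_\ell(v)x_{v\ell}\\
\text{s.t.}\quad&\textstyle\sum_\ell x_{v\ell}=1&&\text{for all }v\in V,\\
&\textstyle\sum_{v\in I}x_{v\ell}\le y_\ell&&\text{for all }\ell\text{ and all stable sets }I,\\
&\textstyle\sum_{v\in V}x_{v\ell}\le By_\ell&&\text{for all }\ell\text{ (omitted if }B=\infty),\\
&x,y\ge0.
\end{aligned}
$$

Its separation problem is a maximum weight stable set problem, so it can be solved in polynomial time. Here $\alpha$ may be replaced by any slightly larger rational number.

The rounding combines three known ideas: a random threshold as in facility location [14], the geometric grouping used for max-coloring [4,15], and a charging of each group to its predecessor in the spirit of [3]. Related coloring problems on perfect graphs are treated in [16,17].

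> **Algorithm 2: Partitioning a perfect graph**
>
> 1. Compute an optimal solution $(x,y)$ of the linear program.
> 2. For each positive number $\theta$ of the form $x_{v1}+\dots+x_{v\ell}$:
>    - (a) Give each node $v$ the least level $\ell(v)$ with $x_{v1}+\dots+x_{v\ell(v)}\ge\theta$.
>    - (b) For each interval $J$ of levels, partition $\{v:\ell(v)\in J\}$ into a minimum number of cliques. Sort each clique by non-decreasing level and cut it into consecutive groups of $B$ nodes, the last one possibly smaller.
>    - (c) By a shortest path computation, divide $\{1,\dots,L\}$ into intervals whose groups have least total cost.
> 3. Return the cheapest partition found.

**Lemma 12.** *The cost of the partition returned by Algorithm 2 is at most the optimal value of the linear program.*

**Proof.** We describe a random partition among those that the algorithm considers, and bound its expected cost. Choose $\theta\in[\gamma,1]$ and $r\in[0,1)$ uniformly and independently. The levels $\ell(v)$ for this $\theta$ occur in Step 2, since they do not change when $\theta$ is raised to the next partial sum.

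Let $V_\ell=\{v:\ell(v)\le\ell\}$, and let $s_\ell$ be the stability number of $G[V_\ell]$. Summing the constraints of a maximum stable set in $V_\ell$ over the first $\ell$ levels gives
$$\theta s_\ell\le y_1+\dots+y_\ell.\tag{9}$$
For $s\ge1$, let $z(s)$ be the least number of the form $e^{t+r}$, $t\in\mathbb Z$, that is at least $s$. Put $z(0)=0$. Then $\mathbb E_r[z(s)]=(e-1)s$. Divide the levels into the maximal intervals on which $z(s_\ell)$ is constant, and take the cliques and groups of these intervals.

Consider a group $K$ with first node $u$. Its nodes have level at least $\ell(u)$, so
$$f(K)\le a_{\ell(u)}+b_{\ell(u)}(K)\le a_{\ell(u)}+\sum_{v\in K}b_{\ell(v)}(v).$$
If $K$ is not the first group of its clique, then $a_{\ell(u)}$ is at most the average of $a_{\ell(v)}$ over the $B$ nodes of the preceding group. Let $n_\ell$ be the number of cliques, before cutting, that meet $V_\ell$, and put $a_{L+1}=0$. The total cost is then at most
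$$\sum_\ell(a_\ell-a_{\ell+1})\,n_\ell+\frac{\delta}{B}\sum_v a_{\ell(v)}+\sum_v b_{\ell(v)}(v),\tag{10}$$
where the first sum is the fixed cost of the first groups.

*First term.* The nodes of an interval with $z$-value $z$ induce a graph of stability number at most $z$, so they form at most $z$ cliques. Summing a geometric series gives $n_\ell\le\frac{e}{e-1}z(s_\ell)$, and hence $\mathbb E_r[n_\ell]\le e\,s_\ell$. By (9) and summation by parts, the first term has expectation at most
$$e\,\mathbb E[1/\theta]\sum_\ell a_\ell y_\ell=\frac{e\ln(1/\gamma)}{1-\gamma}\sum_\ell a_\ell y_\ell.$$

*Second term.* If $\theta$ were uniform on $(0,1]$, node $v$ would receive level $\ell$ with probability $x_{v\ell}$. The fixed cost $a_{\ell(v)}$ is non-increasing in $\theta$, so conditioning on $\theta\ge\gamma$ does not raise its expectation. Thus $\mathbb E[a_{\ell(v)}]\le\sum_\ell a_\ell x_{v\ell}$. By the cardinality constraints, the second term has expectation at most $\delta\sum_\ell a_\ell y_\ell$.

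*Third term.* Node $v$ receives level $\ell$ with probability at most $x_{v\ell}/(1-\gamma)$. So the third term has expectation at most $\beta\sum_{v,\ell}b_\ell(v)x_{v\ell}$.

The three bounds add up to the objective value of $(x,y)$. □

**Theorem 13.** *On perfect graphs, PCliq$(G,f,B)$ has deterministic polynomial-time approximation algorithms with the following ratios.*

*(a) For value-polymatroidal $f$ given by an oracle, the ratio is $6.77$, and $5.77$ if $B=\infty$.*

*(b) For weight-defined concave $f$ with given weights and an oracle for $h$, the ratio is $4.12$, and $3.25$ if $B=\infty$.*

**Proof.** Use the tariff of Lemma 10 or Lemma 11, respectively. Give each clique $K$ of an optimal partition the level $\ell_K$ provided by that lemma. Let $y_\ell$ count the cliques of level $\ell$. Set $x_{v\ell}=1$ if $v$ lies in such a clique, and $x_{v\ell}=0$ otherwise. A stable set meets each clique at most once, so this solution is feasible. By Lemma 12, the cost of Algorithm 2 is at most
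$$\sum_K\big(\alpha\,a_{\ell_K}+\beta\,b_{\ell_K}(K)\big).$$

In case (a), this is at most $(1+\varepsilon)(\alpha+\beta)$ times the optimum. For $\gamma=1/2$ we have $\alpha+\beta=2+2e\ln2+\delta<5.769+\delta$.

In case (b), it is at most $(1+\varepsilon)\max\{\alpha,\beta\}$ times the optimum. For $\delta=1$ and $\gamma=0.757$ the maximum is less than $4.116$. For $\delta=0$ and $\gamma=0.692$ it is less than $3.2495$.

A sufficiently small constant $\varepsilon$ gives the stated ratios. □

Co-interval, comparability, and co-comparability graphs are perfect. So part (b) also improves the ratio 5 obtained for these classes in [3].

## 6. Conclusion

The two axioms of value-monotonicity play different roles. For subadditive cost, the enlargement property alone produces node weights that determine the function within a constant factor. The exchange property alone leaves a polynomial gap. Still, its weaker form (P) suffices for a constant approximation ratio on perfect graphs.

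Several quantitative questions remain. We have not optimized the constant 33, and our lower bound only shows that the best constant exceeds 1. For value-monotone submodular functions, can the error on a set $S$ be bounded by a constant times $\max_{v\in S}f(v)$? For value-polymatroidal functions, the worst-case distance from the weight-defined ones is $\Omega(n^{1/3})$ by Theorem 8 and $O(\sqrt n\log n)$ by [9], and we do not know the right exponent. Finally, Lemma 10 uses $n^{O(1/\varepsilon)}$ oracle calls, and a faster construction would be needed to make Theorem 13(a) practical.

## Appendix. No exact representation

Kraft, Pratt, and Seidenberg [8] found a linear order $<$ on the subsets of a five-element set with the following three properties; see also [10, Example 2.5].

- The empty set comes first.
- If $X<Y$ and $Z$ is disjoint from $X\cup Y$, then $X\cup Z<Y\cup Z$.
- No weight function satisfies $w(X)<w(Y)$ for all $X<Y$.

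**Example 1.** Let $r(S)$ be the number of sets that precede $S$ in this order, and let $f(S)=1-2^{-r(S)}$. Then $f(\emptyset)=0$, and (E2) follows from the second property.

If we allow $v=\emptyset$ in order to include (P), property (E1) reads
$$2^{-r(X+v)}+2^{-r(Y+u)}\le 2^{-r(X+u)}+2^{-r(Y+v)}.$$
This is an equality if $X=Y$ or $u=v$. Otherwise $Y+v$ precedes both $X+v$ and $Y+u$, so the left side is at most $2^{-r(Y+v)}$. Hence $f$ is value-monotone submodular.

The values of $f$ are less than 1, and any two differ by at least $2^{-31}$. Suppose that $f(S)\le h(w(S))\le(1+2^{-32})f(S)$ for all $S$, with $h$ non-decreasing. Then $X<Y$ implies $h(w(X))<h(w(Y))$, and thus $w(X)<w(Y)$. This contradicts the third property. So $f$ is neither weight-defined concave nor a limit of such functions.
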